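\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\be}{\mathbf{e}}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{claim}[theo]{Claim}

\begin{document}
\title{Channel Upgrading at Nearly Optimal Worst-Case Cost in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a channel with $q\ge2$ input letters, a finite output alphabet $\calY$, and a given input distribution. To upgrade $W$ is to replace it by a channel with at most $L\ge q$ output letters, from which $W$ can be recovered by post-processing. This increases the mutual information. The least increase that can be promised for all channels and input distributions is the upgrading cost $\UC(q,L)$. Ordentlich and Tal gave an algorithm with increase at most $128(q-1)\lfloor L^{1/(q-1)}\rfloor^{-2}$ and a running time bound that is exponential in $q$. For every fixed $\epsilon>0$, we give a deterministic algorithm with increase at most $(1+\epsilon)\UC(q,L)$ for all $L\ge q\ge2$. It uses $O_\epsilon(|\calY|\,q\log q)$ operations on real numbers, and finite tables that depend only on $\epsilon$. We also evaluate this guarantee. With $u=L^{-1/(q-1)}$, we show that $\UC(q,L)=(\kappa_q+o(1))(-\log(1-u)-u)$ as $L\to\infty$, uniformly in $2\le q\le L$. Here $\kappa_q$ is given by a Euclidean quantization constant, and $\kappa_q\to1$ as $q\to\infty$. A simple component of the algorithm, which needs no tables, is already within an absolute constant factor of $\UC(q,L)$.
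\end{abstract}

\section{Introduction}

To construct a polar code \cite{Arikan}, one must decide which of its synthetic channels are nearly noiseless. For lossy compression, asymmetric channels and wiretap channels, one must also decide which are nearly useless. The synthetic channels have exponentially many output letters, so they cannot be examined directly. Tal and Vardy \cite{TV} proposed to enclose each of them between a degraded and an upgraded channel with few output letters. It is the upgraded channel that certifies that a synthetic channel is nearly useless. One therefore wants to upgrade a channel with $q$ input letters and output alphabet $\calY$ to a channel with $L$ output letters, quickly, and with a small increase in mutual information.

For fixed $q$, Pereg and Tal \cite{PT} achieved an increase of $O(L^{-1/(q-1)})$. Kartowsky and Tal \cite{KT} showed that some channels force an increase of $\Omega(L^{-2/(q-1)})$, with a constant of order $1/q$, and matched this power of $L$ for $q=2$. Ordentlich and Tal \cite{OT} matched it for every $q$. Their algorithm guarantees an increase of at most
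\begin{equation}\label{eq:OT}
128(q-1)\lfloor L^{1/(q-1)}\rfloor^{-2},
\end{equation}
using $O(q|\calY|(\log|\calY|+q2^{q-1}))$ operations. The upper and lower bounds thus differ by a factor of order $q^2$. In terms of the number of output letters needed for a given small increase, the gap is $q^{\Theta(q)}$. Recently, Zhao and Li \cite{ZL} found the sharp asymptotic value $\pi^2/(12L^2)$ for symmetric binary-input channels. We know of no improvement of \eqref{eq:OT} for $q>2$.

Our main contribution, Theorem~\ref{thm:main}, is an algorithm whose guarantee is within a factor $1+\epsilon$ of the best possible worst-case guarantee, for all $L\ge q\ge2$. For fixed $\epsilon$, its running time exceeds the input size $q|\calY|$ by a factor $O(\log q)$ only. The theorem also determines the best possible guarantee to within a factor $1+o(1)$ as $L\to\infty$, whether $q$ is fixed or grows with $L$. When both $q$ and $L^{1/(q-1)}$ are large, the correct constant in place of $128(q-1)$ is $1/2+o(1)$.

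A second contribution is a simple algorithm, square-root rounding, which serves as a subroutine and can also be used alone. Its guarantee is optimal up to an absolute constant factor. Whenever \eqref{eq:OT} is below the trivial bound $\log q$, square-root rounding guarantees $6L^{-2/(q-1)}$, which is smaller than \eqref{eq:OT} by a factor of more than $21(q-1)$.

Upgrading is a randomized quantization of posterior probabilities that must preserve the mean of every posterior exactly. Its Euclidean counterpart is the dual quantization of Pag\`es and Wilbertz \cite{PW}, which is closely tied to approximation by inscribed polytopes \cite{Gruber}. Quantization and covering of the simplex in Kullback--Leibler divergence are studied in \cite{ATP,Tang,CLMQZ}. Those works have no mean constraint, and take the divergence in the opposite direction to ours. The other tools that we borrow are credited where they are used.

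Section~\ref{sec:setting} defines the problem, and Section~\ref{sec:splits} restates it in terms of posteriors. Section~\ref{sec:alg} describes the algorithm and states the main theorem, together with the three results it rests on. Section~\ref{sec:main} derives the main theorem from these. They are proved in Section~\ref{sec:sqrt}, Section~\ref{sec:bounds} and the Appendix, without appeal to Section~\ref{sec:main}.

\section{Setting}\label{sec:setting}

An input distribution and a channel determine a distribution $P_{X,Y}$ on $\calX\times\calY$, where $\calX=\{1,\ldots,q\}$ and $\calY$ is finite. An \emph{upgrade} of $P_{X,Y}$ is a distribution $P^*_{X,Z,Y}$ that has marginal $P_{X,Y}$ and under which $X-Z-Y$ is a Markov chain. As in \cite{KT}, the \emph{upgrading cost} is
\[
\UC(q,L)=\sup_{P_{X,Y}}\ \inf_{P^*:\,|\calZ|\le L}\ \big[I(X;Z)-I(X;Y)\big].
\]
We always assume $L\ge q\ge2$, since a noiseless channel has no upgrade with fewer than $q$ output letters. Logarithms are natural. Throughout,
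\[
u=L^{-1/(q-1)},\qquad \psi(t)=-\log(1-t)-t=\sum_{j\ge2}\frac{t^j}{j}\quad(0<t<1).
\]
The function $\psi$ is a convex increasing bijection from $(0,1)$ to $(0,\infty)$, and $\psi(t)\ge t^2/2$.

An \emph{operation} is an arithmetic operation or comparison on real numbers, an evaluation of an integer part, logarithm or exponential, or an array access. Our algorithms return the table $P^*_{X,Z}$ and the nonzero entries of $P^*_{Z|Y}$, which together determine $P^*$. If $|\calY|\le L$ they return $Z=Y$, so in running time estimates we assume $L<|\calY|$.

Our results have two limitations. The benchmark is the worst-case quantity $\UC(q,L)$, and we do not claim to approximate the best upgrade of each individual channel. Also, the $(1+\epsilon)$ algorithm uses finite tables that depend on $\epsilon$ alone. We prove that they exist, but we bound neither their size nor the dependence of the running time on $\epsilon$.

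\section{Representation by Splits}\label{sec:splits}

\subsection{Notation}

Let $\Delta_q$ be the simplex of probability vectors on $\calX$, with vertices $\be_1,\ldots,\be_q$. For a nonnegative vector $k$, let $|k|$ be the sum of its entries. The Euclidean norm is $\|\cdot\|$.

A \emph{codebook} is a finite set $\calC\subset\Delta_q$. A \emph{split} of $p\in\Delta_q$ over $\calC$ is a probability distribution $\theta$ on $\calC$ with mean $p$. Its \emph{cost} is
\[
H(p)-\sum_z\theta(z)H(z)=\sum_z\theta(z)D(z\|p)\in[0,\log q].
\]
Let $c_\calC(p)$ be the least cost of a split of $p$ over $\calC$, or $\infty$ if there is none. Clearly
\begin{equation}\label{eq:nearest}
c_\calC(p)\ge\min_{z\in\calC}D(z\|p).
\end{equation}
If the points of a split are split again, the result is a split of $p$. Its cost is the first cost plus the average of the second costs. One example of a split is the law of the empirical distribution $\hat p_n$ of $n$ samples from $p$. Bounding the divergence by the $\chi^2$ divergence gives
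\begin{equation}\label{eq:emp}
\E D(\hat p_n\|p)\le (q-1)/n.
\end{equation}

\subsection{Restatement of the problem}

Discard output letters of probability zero, and let $p_y=P_{X|Y=y}$.

\begin{claim}\label{cl:splits}
Splits $\theta_y$ of the vectors $p_y$ over a common codebook $\calC$ yield an upgrade with $|\calZ|\le|\calC|$, for which $I(X;Z)-I(X;Y)$ is the $P_Y$-average of their costs. Conversely, every upgrade yields such splits, with $|\calC|\le|\calZ|$. Moreover, for every Borel probability measure $\nu$ on $\Delta_q$,
\begin{equation}\label{eq:prior}
\inf_{|\calC|\le L}\int c_\calC\,d\nu\le\UC(q,L).
\end{equation}
\end{claim}

\begin{IEEEproof}
Put $P^*(x,z,y)=P_Y(y)\theta_y(z)z_x$. Summing over $z$ gives $P_{X,Y}$. The law of $X$ given $(Z,Y)=(z,y)$ is $z$. Hence $X-Z-Y$ is a Markov chain, and $H(X|Y)-H(X|Z)$ is the average cost. Conversely, given an upgrade, use the points $P^*_{X|Z=z}$ with the weights $P^*_{Z|Y}(z|y)$.

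For \eqref{eq:prior}, let $\nu'$ be the law of $\hat p_n$ when $p\sim\nu$. It has finite support, so it is the law of $p_Y$ for some $P_{X,Y}$, and \eqref{eq:prior} holds for $\nu'$. Splitting twice and using \eqref{eq:emp} gives $\int c_\calC\,d\nu\le(q-1)/n+\int c_\calC\,d\nu'$. Take the infimum over $\calC$ and let $n\to\infty$.
\end{IEEEproof}

\section{The Algorithm}\label{sec:alg}

\subsection{Upgradation by Square-Root Rounding}

For an integer $m\ge1$, consider the codebook
\[
\calS_m=\Big\{z(k)=\frac{(k_1^2,\ldots,k_q^2)}{\|k\|^2}\ :\ k\in\mathbb Z_{\ge0}^q,\ |k|=m\Big\}.
\]
It has $\binom{m+q-1}{q-1}$ points. Let $g$ be the piecewise linear function on $[0,\infty)$ that interpolates the values $g(j)=j^2$ at the integers. We split $p\in\Delta_q$ as follows.
\begin{enumerate}
\item Find the unique $\lambda>0$ for which the numbers $x_i=g^{-1}(\lambda p_i)$ sum to $m$.
\item Put $s_0=0$ and $s_i=x_1+\cdots+x_i$. For $U$ uniform on $[0,1)$, let
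\begin{equation}\label{eq:K}
K_i=K_i(U)=\lfloor s_i+U\rfloor-\lfloor s_{i-1}+U\rfloor,\qquad 1\le i\le q.
\end{equation}
\item Give the point $z(k)$ the weight $\Prob(K=k)\|k\|^2/\lambda$.
\end{enumerate}
The weights are computed exactly, so the procedure is deterministic. Step 2 is Madow's systematic sampling \cite{Madow}. The square-root scale appears earlier in the packing argument of \cite{KT} and, in angular form, in the binary grid of \cite{ZL}.

\begin{theo}\label{thm:sqrt}
For every $m\ge1$ and $p\in\Delta_q$, square-root rounding gives a split of $p$ over $\calS_m$ whose cost is at most
\begin{equation}\label{eq:sqrt}
\min\Big\{\frac{q^2}{2m^2},\ \log\Big(1+\frac qm\Big)\Big\}.
\end{equation}
Given a budget $L\ge q$, let $m$ be the largest integer with $\binom{m+q-1}{q-1}\le L$. Then the resulting upgrade is computed with $O(|\calY|\,q\log q)$ operations, and \eqref{eq:sqrt} is at most
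\begin{enumerate}
\item[(a)] $\frac{e^2}{2}(L^{1/(q-1)}-e)^{-2}$, provided that $L>e^{q-1}$;
\item[(b)] $C_0\psi(u)$, where $C_0\ge1$ is an absolute constant;
\item[(c)] $(1+o(1))\psi(u)$ as $u\to1$, uniformly in $q$.
\end{enumerate}
\end{theo}

If \eqref{eq:OT} is less than $\log q$, then $\lfloor L^{1/(q-1)}\rfloor^2>128/\log2$, so that $L^{1/(q-1)}\ge14$. Part (a) then gives the bound $6L^{-2/(q-1)}$ quoted in the introduction.

\subsection{Upgradation for a Bounded Input Alphabet}

For a finite set $G\subset\mathbb R^d$, let $\omega_G(x)$ be the least value of $\E\|V-x\|^2$ over $G$-valued random vectors $V$ with mean $x$, or $\infty$ if there are none. By \cite{PW}, the limit
\begin{equation}\label{eq:delta}
\delta_d=\lim_{n\to\infty}n^{2/d}\inf_{|G|\le n}\int_{[0,1]^d}\omega_G(x)\,dx
\end{equation}
exists and is positive and finite. Define
\[
\kappa_q=\delta_{q-1}\Big(\frac{\pi^{q/2}}{\Gamma(q/2)}\Big)^{2/(q-1)}.
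\]

\begin{theo}\label{thm:fixed}
Fix $q\ge2$.
\begin{enumerate}
\item[(a)] As $L\to\infty$, we have $L^{2/(q-1)}\UC(q,L)\to\kappa_q/2$.
\item[(b)] For every $\epsilon>0$ there is a deterministic algorithm which, given $L\ge q$ and $P_{X,Y}$, finds a codebook numbered within $\{1,\ldots,L\}$ and splits of the $p_y$ over it, of average cost at most $(1+\epsilon)\UC(q,L)$. Each split uses $O_{q,\epsilon}(1)$ points, and the algorithm takes $O_{q,\epsilon}(|\calY|)$ operations.
\end{enumerate}
\end{theo}

The classical values $\delta_1=1/6$ and $\delta_2=1/(2\sqrt3)$ (see \cite{Gruber}) give $\UC(2,L)\sim\pi^2/(12L^2)$ and $\UC(3,L)\sim\pi/(2\sqrt3\,L)$. The first agrees with the symmetric case treated in \cite{ZL}. The second is about $0.907/L$, where \eqref{eq:OT} gives about $256/L$. We have no closed form for $\delta_d$ when $d\ge3$, and the proofs do not use any particular value.

\subsection{Upgradation for the General Case}

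We will cut the input alphabet into blocks of bounded size. The next result tells us how many output letters to allot to a block. It determines the number of letters needed for any given cost, up to a factor polynomial in $q$.

\begin{theo}\label{thm:bounds}
There is an absolute constant $C_1\ge1$ such that, for all $L\ge q\ge2$,
\begin{enumerate}
\item[(a)] $\UC(q,L)\ge\psi\big((4\sqrt q\,L)^{-1/(q-1)}\big)$;
\item[(b)] $\UC(q,L)\le\psi(t)$ whenever $0<t<1$ and $L\ge C_1q^3t^{-(q-1)}$.
\end{enumerate}
\end{theo}

Let $0<\epsilon\le1$, and define $\eta>0$ by $(1+\eta)^4=1+\epsilon$. The algorithm has four more constants $R_0,\gamma,b,q_0$. They depend only on $\epsilon$ and are fixed in Section~\ref{sec:main}. If $q<q_0$, run the algorithm of Theorem~\ref{thm:fixed}. If $q\ge q_0$ and $u\ge e^{-R_0}$, run square-root rounding with budget $L$. Otherwise, put $t=e^\gamma u$ and carry out the following three steps.

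\begin{enumerate}
\item Partition $\calX$ into $J=\lfloor q/b\rfloor$ blocks $B_j$, of sizes $q_j\in[b,2b)$. For each block of positive probability, apply Theorem~\ref{thm:fixed} to the law of $(X,Y)$ given $X\in B_j$, with accuracy $\eta$ and budget
\[
L_j=\big\lceil C_1q_j^3t^{-(q_j-1)}\big\rceil .
\]
Write $\mu_j(y)=\Prob(X\in B_j|Y=y)$. When $\mu_j(y)>0$, we obtain a split $\theta_y^{(j)}$ of $p_y^{(j)}=P_{X|Y=y,X\in B_j}$.

\item For each $y$, apply square-root rounding to $\mu(y)\in\Delta_J$, with $m=\lceil J/(t\sqrt\eta)\rceil$. This gives a number $\lambda$ and step functions $K_1(U),\ldots,K_J(U)$ with $\E K_j^2=\lambda\mu_j(y)$.

\item For each $y$, and each $j$ with $\mu_j(y)>0$, cut $[0,1)$ into intervals $I_{j,z}$, one for each point $z$ used by $\theta_y^{(j)}$, so that
\begin{equation}\label{eq:intervals}
\int_{I_{j,z}}K_j(v)^2\,dv=\lambda\mu_j(y)\,\theta_y^{(j)}(z).
\end{equation}
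Put $Z_j(U)=z$ for $U\in I_{j,z}$. If $\mu_j(y)=0$, then $K_j=0$, and we let $Z_j$ be a fixed point. The split of $p_y$ is the law of
\begin{equation}\label{eq:Z}
Z=\frac{(K_1^2Z_1,\ldots,K_J^2Z_J)}{\|K\|^2}\in\Delta_q
\end{equation}
when $U$ is given the density $\|K(U)\|^2/\lambda$.
\end{enumerate}

We can now state the main result.

\begin{theo}\label{thm:main}
For every $0<\epsilon\le1$, the constants above can be chosen so that the following holds, with a number $C_\epsilon$ that depends only on $\epsilon$. For all $L\ge q\ge2$ and every $P_{X,Y}$ with $|\calX|=q$ and finite $\calY$, the algorithm returns an upgrade with $|\calZ|\le L$ and
\[
I(X;Z)-I(X;Y)\le(1+\epsilon)\,\UC(q,L),
\]
using at most $C_\epsilon|\calY|\,q\log q$ operations. Furthermore, for all $L\ge q\ge2$,
\begin{equation}\label{eq:order}
\psi(u)/400\le\UC(q,L)\le C_0\psi(u),
\end{equation}
and
\begin{equation}\label{eq:limit}
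\lim_{L\to\infty}\ \max_{2\le q\le L}\ \Big|\frac{\UC(q,L)}{\psi(L^{-1/(q-1)})}-\kappa_q\Big|=0,
\qquad \lim_{q\to\infty}\kappa_q=1 .
\end{equation}
\end{theo}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Informal Explanation}

Like Ordentlich and Tal, who build on \cite{BNOP}, we use the chain rule to reduce the problem to smaller input alphabets. Their reduction asks up to $q-1$ binary questions about $X$ in succession. Each question that is asked contributes its cost, and this is the source of the factor $q-1$ in \eqref{eq:OT}.

We ask two questions: which block contains $X$, and which letter of the block it is. The costs of the blocks are then averaged, since $X$ lies in only one of them. The block masses account for only a fraction of about $1/b$ of the dimensions, so we can afford to quantize them finely. Each block wastes a factor $O(b^3)$ in alphabet size. Per dimension, this factor tends to $1$ as $b$ grows. Finally, all the splits are driven by the same variable $U$. Each output letter is therefore sent to $O_\epsilon(q)$ points, whereas independent splits would send it to exponentially many.

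\subsection{Formal Proof}

We first record how fast $\psi$ can vary. For $t=e^{-R}$,
\[
-\frac{d}{dR}\log\psi(e^{-R})=\frac{t^2}{(1-t)\psi(t)}\le\frac2{1-t}\le2+\frac2R .
\]
Integrating, we get
\begin{equation}\label{eq:reg}
\psi(e^{-R})\le e^{2(R'-R)}(R'/R)^2\,\psi(e^{-R'}),\qquad 0<R\le R'.
\end{equation}

\begin{claim}\label{cl:lower}
For all $L\ge q\ge2$ we have $\UC(q,L)\ge\psi(u)/400$. As $q\to\infty$, we have $\UC(q,L)\ge(1-o(1))\psi(u)$, uniformly in $L\ge q$.
\end{claim}

\begin{IEEEproof}
Let $R=\log(1/u)$ and $R'=R+\log(4\sqrt q)/(q-1)$. By Theorem~\ref{thm:bounds}(a), $\UC(q,L)\ge\psi(e^{-R'})$. We have $e^{2(R'-R)}\le32$, and $R'/R\le7/2$ because $L\ge q\ge2$. So \eqref{eq:reg} gives the first statement.

As $R\to0$, we have $\psi(e^{-R})=\log(1/R)+O(1)$. Since $R\le R'\le7R/2$, the ratio $\psi(e^{-R'})/\psi(e^{-R})$ tends to $1$ as $R\to0$, uniformly in $q$. When $R$ is bounded away from zero, the ratio tends to $1$ uniformly as $q\to\infty$, by \eqref{eq:reg}, because $R'-R\to0$. This gives the second statement.
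\end{IEEEproof}

We choose the constants in the following order.
\begin{itemize}
\item By Theorem~\ref{thm:sqrt}(c), take $R_0>0$ such that square-root rounding costs at most $(1+\eta)\psi(u)$ whenever $u\ge e^{-R_0}$.
\item Take $\gamma\in(0,R_0)$ with $e^{2\gamma}R_0^2/(R_0-\gamma)^2\le1+\eta$. If $u<e^{-R_0}$, then $t=e^\gamma u<1$, and \eqref{eq:reg} gives $\psi(t)\le(1+\eta)\psi(u)$.
\item Take an integer $b\ge2$ with $(32eC_1b^3/\sqrt\eta)^{2/b}\le e^\gamma$.
\item By Claim~\ref{cl:lower}, take $q_0\ge2b$ such that $\psi(u)\le(1+\eta)\UC(q,L)$ whenever $L\ge q\ge q_0$.
\end{itemize}
We will use the inequality
\begin{equation}\label{eq:binom}
\binom n{r-1}\le\frac{n^{r-1}}{(r-1)!}\le\Big(\frac{en}{r}\Big)^{r-1},
\end{equation}
which holds since $r^{r-1}/(r-1)!=\prod_{j=1}^{r-1}(1+1/j)^j\le e^{r-1}$. The next two statements concern the three-step case of the algorithm.

\begin{claim}\label{cl:size}
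The vectors \eqref{eq:Z}, over all $y$ and $U$, take at most $L$ values.
\end{claim}

\begin{IEEEproof}
By \eqref{eq:binom} and $m-1\le J/(t\sqrt\eta)$, the number of values of $K$ is at most
\[
\binom{m+J-1}{J-1}\le\Big(\frac{2e}{t\sqrt\eta}\Big)^{J-1}.
\]
The number of values of $Z_j$ is at most $L_j\le16C_1b^3t^{-(q_j-1)}$. Now $(J-1)+\sum_j(q_j-1)=q-1$ and $J\le2(q-1)/b$. Hence the product of these bounds is at most
\[
(32eC_1b^3/\sqrt\eta)^J\,t^{-(q-1)}\le e^{\gamma(q-1)}t^{-(q-1)}=L.
\]
\end{IEEEproof}

\begin{lemm}\label{lem:cost}
Step 3 gives a split of each $p_y$. The average cost of these splits is at most $(1+\eta)^3\psi(u)$.
\end{lemm}

\begin{IEEEproof}
Fix $y$. Write $\E$ for expectation when $U$ is uniform, and $\tilde\E$ for expectation under the density $\|K\|^2/\lambda$. By \eqref{eq:intervals}, every function $f$ satisfies
\begin{equation}\label{eq:tilt}
\tilde\E\Big[\frac{K_j^2}{\|K\|^2}f(Z_j)\Big]=\frac1\lambda\E[K_j^2f(Z_j)]=\mu_j(y)\sum_z\theta_y^{(j)}(z)f(z).
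\end{equation}
With $f(z)=z$, we see that block $j$ of $\tilde\E Z$ equals $\mu_j(y)p_y^{(j)}$. Thus $\tilde\E Z=p_y$.

The chain rule gives
\[
H(p_y)=H(\mu(y))+\sum_j\mu_j(y)H(p_y^{(j)}),\qquad
H(Z)=H(z(K))+\sum_j\frac{K_j^2}{\|K\|^2}H(Z_j).
\]
Apply \eqref{eq:tilt} with $f=H$. It follows that $H(p_y)-\tilde\E H(Z)$ is the cost of the split in Step 2, plus the costs of the $\theta_y^{(j)}$ weighted by $\mu_j(y)$.

By \eqref{eq:sqrt}, the cost in Step 2 is at most $J^2/(2m^2)\le\eta t^2/2\le\eta\psi(t)$. Next, $P_Y(y)\mu_j(y)=\Prob(X\in B_j)\Prob(Y=y|X\in B_j)$. So after averaging over $y$, block $j$ contributes at most
\[
\Prob(X\in B_j)(1+\eta)\UC(q_j,L_j)\le\Prob(X\in B_j)(1+\eta)\psi(t),
\]
by Theorems~\ref{thm:fixed}(b) and~\ref{thm:bounds}(b). The total is at most $(1+2\eta)\psi(t)\le(1+\eta)^3\psi(u)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For the finitely many $q<q_0$, Theorem~\ref{thm:fixed}(b) gives both the cost and the running time. For $q\ge q_0$, Claims~\ref{cl:splits} and~\ref{cl:size}, Lemma~\ref{lem:cost} and the choice of $R_0$ show that we obtain an upgrade with $|\calZ|\le L$ and
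\begin{equation}\label{eq:final}
I(X;Z)-I(X;Y)\le(1+\eta)^3\psi(u)\le(1+\epsilon)\UC(q,L).
\end{equation}

The running time remains to be checked only in the three-step case. Step 1 takes $O_\epsilon(q|\calY|)$ operations, and Step 2 takes $O(|\calY|\,q\log q)$. In Step 3, each $K_j$ has at most two jumps, by \eqref{eq:K}. So the intervals of one block are found with $O_\epsilon(1)$ operations. For each $y$, sort the $O_\epsilon(q)$ interval endpoints and jumps, and sweep $U$ across $[0,1)$.

Number the tuple $(K,Z_1,\ldots,Z_J)$ in mixed radix, using the index \eqref{eq:rank} below for $K$. By the proof of Claim~\ref{cl:size}, there are at most $L$ such numbers. At each event of the sweep, this number and $\|K\|^2$ are updated with $O(1)$ operations. Hence the split of $p_y$ is listed, and added into $P^*_Z$, with $O_\epsilon(q\log q)$ operations. Each vector \eqref{eq:Z} is written out only the first time it occurs. This and the table $P^*_{X,Z}$ take another $O(qL)$ operations.

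The bounds \eqref{eq:order} follow from Claim~\ref{cl:lower} and Theorem~\ref{thm:sqrt}(b). Finally, \eqref{eq:final} holds for every $P_{X,Y}$, so
\[
(1+\eta)^{-1}\le\UC(q,L)/\psi(u)\le(1+\eta)^3\qquad\text{for all }L\ge q\ge q_0 .
\]
For fixed $q$, the middle term tends to $\kappa_q$ as $L\to\infty$, by Theorem~\ref{thm:fixed}(a) and $\psi(u)\sim u^2/2$. Thus, for $q\ge q_0$, the numbers $1$, $\kappa_q$ and $\UC(q,L)/\psi(u)$ lie in one interval of length at most $\epsilon$. Theorem~\ref{thm:fixed}(a) covers the finitely many $q<q_0$. As $\epsilon$ is arbitrary, \eqref{eq:limit} follows.
\end{IEEEproof}

\section{Analysis of Square-Root Rounding}\label{sec:sqrt}

For a random variable $V\ge0$, let $\Ent(V)=\E[V\log V]-\E V\log\E V$. We use the two-point logarithmic Sobolev inequality \cite[Theorem A.2]{DSC}. It states that if $V$ takes two values at distance $1$, with probabilities $a$ and $1-a$, then
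\[
\Ent(V^2)\le a(1-a)\,\frac{\log(1-a)-\log a}{1-2a},
\]
where the fraction is read as $2$ at $a=1/2$. The logarithmic mean is at least the geometric mean, so the right side is at most $\sqrt{a(1-a)}\le1/2$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sqrt}]
\emph{The split.} From \eqref{eq:K} we have $|K|=m$, $\E K_i=x_i$, and $K_i\in\{\lfloor x_i\rfloor,\lfloor x_i\rfloor+1\}$. Hence $\E K_i^2=g(x_i)=\lambda p_i$ and $\E\|K\|^2=\lambda$. So the weights sum to $1$, and their mean is $p$.

\emph{The cost.} The cost equals
\[
\frac1\lambda\E\sum_iK_i^2\log\frac{K_i^2}{\|K\|^2p_i}
=\frac1\lambda\Big(\sum_i\Ent(K_i^2)-\Ent(\|K\|^2)\Big)
\le\frac1\lambda\sum_i\Ent(K_i^2).
\]
Since $g(x)\ge\max\{x^2,x\}$, we have $\lambda=\sum_ig(x_i)\ge\max\{m^2/q,m\}$. Together with $\Ent(K_i^2)\le1/2$, this gives the first bound in \eqref{eq:sqrt}.

If $x_i<1$, then $\Ent(K_i^2)=x_i\log(1/x_i)$. If $x_i\ge1$, then $x_i\log(1+1/x_i)\ge\log2>1/2$. In both cases $\Ent(K_i^2)\le x_i\log(1+1/x_i)$. This function of $x_i$ is concave, so the sum is at most $m\log(1+q/m)$. Dividing by $\lambda\ge m$ gives the second bound.

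\emph{Parts (a)--(c).} Put $s=m/q$. By the maximality of $m$, we have $L<\binom{m+q}{q-1}$, so \eqref{eq:binom} gives $1/u\le e(1+s)$. Substituting into the bound $1/(2s^2)$ proves (a). It also shows that
\begin{equation}\label{eq:larges}
1/(2s^2)\le e^2(1+1/s)^2\,u^2/2\le e^2(1+1/s)^2\psi(u).
\end{equation}
Next, $L<\binom{m+q}{m+1}\le(e(1+1/s))^{m+1}$ and $(m+1)/(q-1)\le4s$. Hence $1-u\le\log(1/u)\le4s\log(e(1+1/s))$. It follows that, as $s\to0$,
\begin{equation}\label{eq:smalls}
\psi(u)\ge-\log(1-u)-1\ge(1-o(1))\log(1+1/s).
\end{equation}
Using \eqref{eq:smalls} below a fixed threshold of $s$, and \eqref{eq:larges} above it, proves (b). Also $L\ge\binom{m+q-1}{q-1}\ge2^{\min\{m,q-1\}}$, so $\log(1/u)\ge\min\{s,1\}\log2$. Thus $u\to1$ forces $s\to0$, and \eqref{eq:smalls} proves (c).

\emph{Running time.} The function $\phi(\lambda)=\sum_ig^{-1}(\lambda p_i)$ is increasing and piecewise linear. Its slope changes when one of the integers $\lfloor\sqrt{\lambda p_i}\rfloor$ increases, and the sum of these integers is at most $\phi(\lambda)$. At $\lambda_0=(m/\sum_i\sqrt{p_i})^2$ we have $\phi(\lambda_0)\le m$, while the sum exceeds $m-q$. So fewer than $q$ increases occur between $\lambda_0$ and the solution of $\phi(\lambda)=m$. Keeping the next breakpoint of each coordinate in a heap, we find $\lambda$ with $O(q\log q)$ operations.

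As $U$ crosses $[0,1)$, each $\sigma_i=\lfloor s_i+U\rfloor$ jumps at most once. Sort these jumps, and number the current value of $K$ by
\begin{equation}\label{eq:rank}
\sum_{i=1}^{q-1}\binom{\sigma_i+i-1}{i}\in\Big\{0,\ldots,\binom{m+q-1}{q-1}-1\Big\}.
\end{equation}
This is the rank of the set $\{\sigma_i+i-1\}$ in the combinatorial number system. The binomial coefficients are tabulated once, with $O(qm)=O(qL)$ operations. At each jump, \eqref{eq:rank} and $\|K\|^2$ are updated with $O(1)$ operations. Each output letter thus takes $O(q\log q)$ operations. Writing out the codebook and $P^*_{X,Z}$ takes $O(qL)$ more.
\end{IEEEproof}

\section{Bounds on the Upgrading Cost}\label{sec:bounds}

\subsection{A Distribution on Count Vectors}

Let $a_j=j^je^{-j}/j!$, with $a_0=1$. For $j\ge1$, Stirling's bounds and a direct calculation give
\begin{equation}\label{eq:a}
\frac1{e\sqrt j}\le a_j\le\frac1{\sqrt{2\pi j}},\qquad
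1\le\frac{a_{j-1}}{a_j}=e\Big(1-\frac1j\Big)^{j-1}\le e^{1/j}\le1+\frac2j .
\end{equation}
For $k\in\mathbb Z_{\ge0}^q$ with $|k|=n$, and $r\in\Delta_q$, define
\[
P_r(k)=\binom n{k_1,\ldots,k_q}\prod_ir_i^{k_i},\qquad
w(k)=\frac{\prod_ia_{k_i}}{a_n},\qquad S_n=\sum_{|k|=n}w(k).
\]
For $n\ge1$ we have $w(k)=P_{k/n}(k)$ and
\begin{equation}\label{eq:types}
P_r(k)=w(k)e^{-nD(k/n\|r)}.
\end{equation}
Thus $S_n$ is the Shtarkov sum of universal coding.

The tree function identity states that $\sum_{j\ge0}j^j(Te^{-T})^j/j!=1/(1-T)$ for $0\le T<1$; see \cite{CGHJK}. With $T=1-t$ and $\rho=\psi(t)$, it reads $\sum_ja_je^{-j\rho}=1/t$. We may therefore let $N=(N_1,\ldots,N_q)$ have independent entries with $\Prob(N_i=j)=ta_je^{-j\rho}$. This is the tilted distribution that Yang and Barron \cite{YB} use for large-alphabet compression. Differentiating the identity in $t$ gives its mean. We obtain, for $|k|=n$,
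\begin{equation}\label{eq:N}
\Prob(N=k)=t^qa_nw(k)e^{-n\rho},\qquad \E|N|=q(1-t)/t^2 .
\end{equation}

\subsection{The Lower Bound}

The totally skewed $1$-stable (Landau) law has Laplace transform $e^{s\log s}$ for $s\ge0$ \cite[Proposition 1.2.12]{ST}. Hence there is a positive random variable $\xi$ with $\E\xi^s=s^s$ for all real $s\ge0$. We build a hard distribution of posteriors from it. The identity \eqref{eq:flat} below is related to the mixture representations of the normalized maximum likelihood studied in \cite{BRW}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bounds}(a)]
Let $\Xi=(\xi_1,\ldots,\xi_q)$ consist of independent copies of $\xi$, and let $n\ge1$. By the multinomial theorem, $\E|\Xi|^n=n^nS_n$. Let $\nu_n$ be the law of $\Xi/|\Xi|$ after reweighting by $|\Xi|^n/(n^nS_n)$. For every $z\in\Delta_q$,
\begin{equation}\label{eq:flat}
\int e^{-nD(z\|p)}\,d\nu_n(p)=\frac{\prod_i\E\xi_i^{nz_i}}{n^nS_n\prod_iz_i^{nz_i}}=\frac1{S_n}.
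\end{equation}
If $|\calC|\le L$, then \eqref{eq:nearest} and Jensen's inequality give
\[
\exp\Big(-n\int c_\calC\,d\nu_n\Big)\le\int\sum_{z\in\calC}e^{-nD(z\|p)}\,d\nu_n(p)\le\frac L{S_n}.
\]
By \eqref{eq:prior}, $S_ne^{-n\UC(q,L)}\le L$. This also holds for $n=0$.

Take any $t$ with $\rho=\psi(t)\ge\UC(q,L)$. By \eqref{eq:N}, $\Prob(|N|=n)\le t^qa_nL$ for all $n$. Markov's inequality and \eqref{eq:a} now give
\[
\frac12\le\Prob\Big(|N|\le\frac{2q}{t^2}\Big)\le t^qL\Big(1+\frac{2\sqrt q}{\sqrt\pi\,t}\Big)\le2\sqrt q\,L\,t^{q-1}.
\]
So every such $t$ is at least $(4\sqrt q\,L)^{-1/(q-1)}$, which proves the assertion.
\end{IEEEproof}

\subsection{The Upper Bound}

We use a random codebook made of copies of $N/|N|$. The first lemma says that one such point falls in any given divergence ball with large enough probability, even at the boundary of the simplex. The second lemma turns this covering property into splits with exactly the right mean.

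\begin{lemm}\label{lem:ball}
Suppose $\rho=\psi(t)\le\log q$. For $r\in\Delta_q$, let $B=\{k\ne0:D(k/|k|\,\|\,r)\le\rho\}$. Then
\[
\Prob(N\in B)\ge\frac{t^{q-1}}{3000\,q^{3/2}}.
\]
\end{lemm}

\begin{IEEEproof}
Define
\[
f(k)=\min\{P_r(k),\,w(k)e^{-|k|\rho}\},\qquad F_n=\sum_{|k|=n}f(k).
\]
By \eqref{eq:types}, $f(k)=w(k)e^{-|k|\rho}$ on $B$, and $f(k)=P_r(k)$ off $B$. We show that $F_n$ must drop by a constant, and that only the vectors in $B$ can cause a drop.

Let $n_0=\lfloor1/\rho\rfloor$ and $n_1=\lceil8q/\rho\rceil\le9q/\rho$. Since $w\ge P_r$, we have $F_{n_0}\ge1/e$. If $|k|=n$ and $D(k/n\|r)\le\rho/2$, then $f(k)\le P_r(k)e^{-n\rho/2}$. By \eqref{eq:emp} and Markov's inequality, the other vectors with $|k|=n$ have total $P_r$-mass at most $2(q-1)/(n\rho)$. As $e^{-n\rho/2}\le2/(n\rho)$, we get $F_n\le2q/(n\rho)$. Therefore
\begin{equation}\label{eq:drop}
F_{n_0}-F_{n_1}\ge1/e-1/4\ge1/9 .
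\end{equation}

Now let $n>n_0$, so that $1/n<\rho$. For $|k|=n$, put
\[
\tilde f(k)=\sum_{i:k_i\ge1}r_if(k-\be_i).
\]
Then $\sum_{|k|=n}\tilde f(k)=F_{n-1}$. The recursion for multinomial probabilities gives $\tilde f(k)\le P_r(k)$, so $\tilde f(k)\le f(k)$ off $B$. For $k\in B$, \eqref{eq:a} gives $w(k-\be_i)\le(1+2/k_i)w(k)$, and hence
\[
\tilde f(k)\le e^\rho(1+2\Sigma)f(k),\qquad \Sigma=\sum_{i:k_i\ge1}\frac{r_i}{k_i}\le1 .
\]
Write $z=k/n$. We have $r_i\le2z_i+2(\sqrt{r_i}-\sqrt{z_i})^2$ and $\sum_i(\sqrt{r_i}-\sqrt{z_i})^2\le D(z\|r)\le\rho$. Thus $\Sigma\le2q/n+2\rho\le3q\rho$.

If $\rho\le1$, then $e^\rho(1+2\Sigma)-1\le2\rho+6eq\rho\le18q\rho$. If $1<\rho\le\log q$, the same quantity is at most $3q$. In both cases,
\[
F_{n-1}-F_n\le18q\min\{1,\rho\}\sum_{k\in B,\,|k|=n}f(k).
\]
For $k\in B$ with $|k|\le n_1$, \eqref{eq:N} and \eqref{eq:a} give $f(k)\le e\sqrt{n_1}\,t^{-q}\,\Prob(N=k)$. Summing over $n_0<n\le n_1$ and using \eqref{eq:drop}, we find
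\[
1/9\le54e\,q^{3/2}\min\{1,\sqrt\rho\}\,t^{-q}\,\Prob(N\in B).
\]
Finally, $\min\{1,\sqrt\rho\}\le2t$, because $\psi(t)\le t^2$ for $t\le1/2$. The lemma follows, as $972e<3000$.
\end{IEEEproof}

The next proof uses the exchangeability argument behind the sampling lemma of randomized linear programming \cite{Clarkson,GW}. A related bound on the probability that a random convex hull contains a given point appears in \cite{HLO}.

\begin{lemm}\label{lem:sample}
Let $Z_1,Z_2,\ldots$ be i.i.d.\ discrete random points of $\Delta_q$, with $\Prob(D(Z_1\|r)\le\rho)\ge\alpha>0$ for all $r\in\Delta_q$. Then, for all $p\in\Delta_q$ and $M\ge1$,
\[
\Prob\big(c_{\{Z_1,\ldots,Z_M\}}(p)>\rho\big)\le\frac{q+1}{\alpha(M+1)} .
\]
\end{lemm}

\begin{IEEEproof}
Let $\zeta(z)=(z-p,\ H(p)-H(z)-\rho)$. These vectors lie in a $q$-dimensional subspace of $\mathbb R^q\times\mathbb R$. Let $\Psi(x,y)=\|x\|^2+\max\{y,0\}^2$, and let $\Psi_M$ be the minimum of $\Psi$ on the convex hull of $\zeta(Z_1),\ldots,\zeta(Z_M)$. The event in the lemma is exactly $\{\Psi_M>0\}$.

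Fix $Z_1,\ldots,Z_M$ in this event. Let $\zeta^*$ be a minimizer, and write $\nabla\Psi(\zeta^*)=(v,\beta)$. Then $\beta\ge0$ and $\langle(v,\beta),\zeta^*\rangle=2\Psi_M>0$. We claim that for some $r\in\Delta_q$,
\[
D(z\|r)\le\rho\quad\Longrightarrow\quad\langle(v,\beta),\zeta(z)\rangle\le0 .
\]
If $\beta>0$, take $r_i$ proportional to $e^{-v_i/\beta}$. The inner product is then $\beta(D(z\|r)-D(p\|r)-\rho)$. If $\beta=0$, take $r=\be_i$ with $v_i$ minimal. Then $D(z\|r)\le\rho$ forces $z=\be_i$, and $\langle v,\be_i-p\rangle\le0$. This proves the claim.

So with conditional probability at least $\alpha$, the derivative of $\Psi$ at $\zeta^*$ towards $\zeta(Z_{M+1})$ is negative. Hence
\[
\Prob(\Psi_{M+1}<\Psi_M)\ge\alpha\,\Prob(\Psi_M>0).
\]
On the other hand, by Carath\'eodory's theorem, a minimizer for $M+1$ points is a convex combination of at most $q+1$ of them. Deleting any other point leaves the minimum unchanged. By exchangeability, $\Prob(\Psi_{M+1}<\Psi_M)\le(q+1)/(M+1)$.
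\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bounds}(b)]
If $\psi(t)\ge\log q$, the $q$ vertices form a suitable codebook. Otherwise, let $t'=(1-1/q)t$ and $\rho=\psi(t')$. By convexity, $\rho\le(1-1/q)\psi(t)$. Define $N$ with parameter $t'$, and let $Z=N/|N|$, with $Z=\be_1$ when $N=0$. Since $(1-1/q)^{q-1}\ge1/e$, Lemma~\ref{lem:ball} shows that Lemma~\ref{lem:sample} applies with $\alpha=t^{q-1}/(3000e\,q^{3/2})$.

Let $\calC$ consist of $\ell=\lceil\log_2(C_0q)\rceil$ independent batches of $\lceil2(q+1)/\alpha\rceil$ copies of $Z$, together with the square-root codebook for the budget $\lceil qt^{-(q-1)}\rceil$. Its size is $O(q^{5/2}\log q)\,t^{-(q-1)}$, which is at most $C_1q^3t^{-(q-1)}$ for an absolute constant $C_1$.

Fix $p$. Each batch supplies a split of cost at most $\rho$ with probability at least $1/2$. If all batches fail, Theorem~\ref{thm:sqrt}(b) still supplies a split of cost at most $C_0\psi(t)$. Therefore
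\[
\E\,c_\calC(p)\le\rho+2^{-\ell}C_0\psi(t)\le\psi(t).
\]
Averaging over $p=p_Y$, we see that for each $P_{X,Y}$ some realization of $\calC$ has average cost at most $\psi(t)$. Claim~\ref{cl:splits} completes the proof.
\end{IEEEproof}

\appendix[Upgradation for a Bounded Input Alphabet]

We prove Theorem~\ref{thm:fixed}. The method of treating the metric as constant on small pieces follows Gruber \cite{Gruber}. Averaging over shifts of a grid was used for symmetric binary-input channels by Zhao and Li \cite{ZL}.

Throughout, $q$ is fixed and $d=q-1$. The letter $\eta$ now denotes a free small parameter. Constants in $O(\eta)$ depend only on $q$, and $L$ tends to infinity after $\eta$ has been fixed.

\subsection{Local Geometry}

For $p$ in the interior of $\Delta_q$, and $v$ with $\sum_iv_i=0$, let $\|v\|_p^2=\sum_iv_i^2/p_i$. This is the Fisher metric. Its volume element is $\prod_{i=1}^qp_i^{-1/2}\,dp_1\cdots dp_d$, and the total volume is the Dirichlet integral $V_q=\pi^{q/2}/\Gamma(q/2)$. Thus $\kappa_q=\delta_dV_q^{2/d}$.

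Let $A=\{p:\min_ip_i\ge\eta^2\}$. Its complement has volume $O(\eta)$. Partition $A$ into finitely many polytopes $A_j$, assigning common faces arbitrarily, and let $\|\cdot\|_j$ be the Fisher norm at one point of $A_j$. Take the polytopes so small that each has a convex open neighborhood $O_j$, in the interior of $\Delta_q$, on which $\|\cdot\|_p$ is within a factor $1\pm\eta$ of $\|\cdot\|_j$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
D(z\|p)=(1+O(\eta))\tfrac12\|z-p\|_j^2\qquad(z,p\in O_j).
\end{equation}
Let $\mathrm{vol}_j$ be the Euclidean volume defined by $\|\cdot\|_j$. On $O_j$ it agrees with the Fisher volume up to a factor $1+O(\eta)$. Hence $\sum_j\mathrm{vol}_j(A_j)=(1+O(\eta))V_q$.

\subsection{The Construction for Large $L$}

\begin{lemm}\label{lem:grid}
For all $L\ge L_0(q,\eta)$ and all $P_{X,Y}$, one can find splits over at most $L$ points with average cost at most $(1+O(\eta))\frac12\kappa_qL^{-2/d}$. Each split uses $O_{q,\eta}(1)$ points, and the computation takes $O_{q,\eta}(|\calY|)$ operations.
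\end{lemm}

\begin{IEEEproof}
By \eqref{eq:delta}, fix $n$ and $G$ with $|G|\le n$ and $\int_{[0,1]^d}\omega_G\le(1+\eta)\delta_dn^{-2/d}$. The convex hull of $G$ then contains the cube. On this hull, $\omega_G(x)+\|x\|^2$ is a polyhedral convex function, so $\omega_G$ is uniformly continuous on the cube. We can therefore fix an integer $R$ such that, for every translate of $R^{-1}\mathbb Z^d$, the average of $\omega_G$ over its points in $[0,1)^d$ is at most $(1+2\eta)\delta_dn^{-2/d}$.

Let $h>0$ be small, and put $\tau=\frac12\delta_dh^2n^{-2/d}$. Fix a shift $s\in\{0,1/R,\ldots,(R-1)/R\}^d$. In orthonormal coordinates for $\|\cdot\|_j$, write $p\in A_j$ as $h(a+s+x)$, with $a\in\mathbb Z^d$ and $x\in[0,1)^d$. Split $p$ over $h(a+s+G)$, with the weights that attain $\omega_G(x)$. For small $h$, these points lie in $O_j$. By \eqref{eq:taylor}, the cost at $p$, averaged over the shifts, is at most $(1+O(\eta))\tau$.

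As $h\to0$, the number of cubes that meet $A_j$ is $(\mathrm{vol}_j(A_j)+o(1))h^{-d}$. So for each shift, the number of points used for all of $A$ is at most
\[
(1+O(\eta))V_qnh^{-d}=(1+O(\eta))\Big(\frac{\kappa_q}{2\tau}\Big)^{d/2}.
\]

Split each $p\notin A$ by square-root rounding with $m=\lceil q/\sqrt{2\tau}\rceil$. The cost is at most $\tau$. Some $p_i$ is below $\eta^2$, and $\lambda=\E\|K\|^2\le m^2$, so $K_i\le\sqrt{\lambda p_i}+1\le\eta m+1$. The number of points of $\calS_m$ used in this way is at most $q(\eta m+2)(m+1)^{d-1}$. For small $\tau$, this is $O(\eta)\tau^{-d/2}$.

For large $L$ we can thus choose $h$ so that $\tau=(1+O(\eta))\frac12\kappa_qL^{-2/d}$ and at most $L$ points are used. Try all $R^d$ shifts, and keep the one with the least average cost. For each shift and output letter, locating the polytope and computing the split are problems of bounded size. A point is labeled either by $j$, $a$ and an element of $G$, or by \eqref{eq:rank}. These labels range over an array of size $O_{q,\eta}(L)$, which we use to number the points within $\{1,\ldots,L\}$.
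\end{IEEEproof}

\subsection{The Converse}

\begin{lemm}\label{lem:converse}
For all $L\ge L_0(q,\eta)$, we have $\UC(q,L)\ge(1-O(\eta))\frac12\kappa_qL^{-2/d}$.
\end{lemm}

\begin{IEEEproof}
Let $\nu$ be the normalized Fisher volume. Nearly fill the interior of each $A_j$ with finitely many disjoint closed sets that are cubes for $\|\cdot\|_j$. We obtain disjoint cubes $Q_l$ whose volumes $v_l$, each in its own metric, sum to at least $(1-O(\eta))V_q$. Choose disjoint neighborhoods $Q_l'$ of the cubes, each inside the corresponding $O_j$.

Let $|\calC|\le L$, and add to $\calC$ the square-root codebook for the budget $\lfloor\eta L\rfloor$. This can only lower $c_\calC$. Now $|\calC|\le(1+\eta)L$ and $\sup_pc_\calC(p)\le\tau_L$, where $\tau_L\to0$ does not depend on $\calC$.

We claim that optimal splits are local. An optimal split of $p$ maximizes $\sum_z\theta(z)H(z)$ subject to $\theta\ge0$ and $\sum_z\theta(z)z=p$. By linear programming duality, there is $\beta\in\mathbb R^q$ with $\langle\beta,z\rangle\ge H(z)$ on $\calC$, and with equality on the support of $\theta$. Let $r\in\Delta_q$ have $r_i$ proportional to $e^{-\beta_i}$. Then $\langle\beta,z\rangle-H(z)$ differs from $D(z\|r)$ by a constant. So each $z$ in the support minimizes $D(\cdot\|r)$ over $\calC$, and \eqref{eq:nearest} gives $D(z\|r)\le\tau_L$. By Pinsker's inequality, the support is within $\ell_1$ distance $\sqrt{2\tau_L}$ of $r$, and so is its mean $p$.

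Hence, for large $L$, optimal splits of points of $Q_l$ use only $\calC\cap Q_l'$. Also, $n_l=|\calC\cap Q_l'|$ tends to infinity uniformly in $\calC$, since every point of $\Delta_q$ is within distance $\sqrt{2\tau_L}$ of $\calC$. By \eqref{eq:taylor}, by \eqref{eq:delta} rescaled to $Q_l$, and by H\"older's inequality,
\[
\int c_\calC\,d\nu\ge(1-O(\eta))\frac{\delta_d}{2V_q}\sum_l\frac{v_l^{1+2/d}}{n_l^{2/d}}
\ge(1-O(\eta))\frac{\delta_d}{2V_q}\cdot\frac{(\sum_lv_l)^{1+2/d}}{(\sum_ln_l)^{2/d}} .
\]
Since $\sum_ln_l\le(1+\eta)L$, the lemma follows from \eqref{eq:prior}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Letting $\eta\to0$ in Lemmas~\ref{lem:grid} and~\ref{lem:converse} proves (a). With $\eta$ small enough, the same lemmas prove (b) for all $L$ above a threshold that depends only on $q$ and $\epsilon$.

Consider one of the finitely many remaining values of $L$. Put $\tau=\epsilon\,\UC(q,L)/3$, which is positive by Theorem~\ref{thm:bounds}(a). Fix $m$ with $q^2/(2m^2)\le\tau$. Fix a finite set of fully supported distributions on $\calS_m$ such that every distribution on $\calS_m$ is within $\ell_1$ distance $\tau/\log q$ of one of them. For each of these, store a codebook of size at most $L$, and splits of all points of $\calS_m$ over it, with average cost at most $\UC(q,L)+\tau$. These exist by Claim~\ref{cl:splits}.

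Given $P_{X,Y}$, apply square-root rounding, which yields a distribution on $\calS_m$. Find the nearest stored distribution, and split again with its stored splits. Every split costs between $0$ and $\log q$, so the total average cost is at most $\UC(q,L)+3\tau=(1+\epsilon)\UC(q,L)$. The tables have bounded size. Hence each split uses $O_{q,\epsilon}(1)$ points, and the computation takes $O_{q,\epsilon}(|\calY|)$ operations.
\end{IEEEproof}

\end{document}
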